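# Counting the Iterations of Hard Thresholding Pursuit with One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding pursuit (HTP) is a standard method for locating the support of a sparse signal. Shen & Li (2017a) showed, without the restricted isometry property, that HTP either terminates early or finds the support of an arbitrary $s$-sparse signal within an explicit number of iterations. We give a short, self-contained proof of their theorem with all of its constants. The proof needs no convergence rate, no estimation error bound, no grouping of coordinates by magnitude and no induction. It integrates a single inequality over a gradient threshold. It also weakens the condition on the signal and improves the iteration complexity to $\mathcal O(s\kappa)$, where $\kappa$ is the restricted condition number.

## 1. Introduction

Many estimation problems in high dimension reduce to deciding which coordinates of an unknown vector are non-zero. HTP was designed for this task by Foucart (2011) in compressed sensing, and was carried over to general functions $F$ by Yuan et al. (2014). Given a sparsity $s$, a step size $\eta>0$ and any starting point $\boldsymbol x^0\in\mathbb R^d$, it repeats

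$$
\begin{aligned}
&\text{(HTP1)}\quad \boldsymbol b^{t+1}=\boldsymbol x^t-\eta\nabla F(\boldsymbol x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\text{the indices of the $s$ largest entries of }\boldsymbol b^{t+1}\text{ in magnitude},\\
&\text{(HTP3)}\quad \boldsymbol x^{t+1}=\operatorname*{arg\,min}_{\operatorname{supp}(\boldsymbol x)\subset S^{t+1}}F(\boldsymbol x),
\end{aligned}
$$

and it stops once $S^{t+1}=S^t$. Ties in (HTP2) may be broken arbitrarily.

How many iterations does this take? Bounds that do not depend on the sizes of the signal's entries are usually obtained by sorting the entries into groups and showing that the groups are found one after another. Arguments of this kind were used by Needell & Tropp (2009) for CoSaMP, by Zhang (2011) for orthogonal matching pursuit, by Bouchot et al. (2016) for HTP, and by Satpathi & Chakraborty (2014) for CoSaMP and subspace pursuit. These works assume a form of the restricted isometry property (RIP).

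Shen & Li (2017a, Theorem 6) removed the RIP for HTP. They first prove geometric decay of the function value and convert it into an $\ell_2$ error bound. They then partition the support by magnitude, run an induction over the parts, and sum the waiting times using concavity of the logarithm. Shen & Li (2017b) extended the result to partial hard thresholding.

### 1.1. Contribution

We replace this chain of arguments by a direct count. Fix a threshold $\tau$ and consider the iterations whose gradient has sup-norm at most $\tau$. Together they decrease $F$ by no more than the gap that remains at the first of them, and strong convexity bounds that gap by a sum of $s$ terms, one per coordinate. After integration against $d\tau/\tau^3$, every iteration contributes the same amount to one side and every coordinate contributes the same amount to the other. This bounds the number of iterations.

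The one-step estimates that enter the count are standard, and they are credited in Section 2. The count is in the spirit of Hardy's inequality (Hardy, 1920), which suggested it. To our knowledge it has not been used for HTP before. No external result is needed in the proofs.

### 1.2. Notation

The target $\bar{\boldsymbol x}\in\mathbb R^d$ has support $S$ of size $s\ge1$, and $\bar x_{\min}=\min_{i\in S}|\bar x_i|$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$, and $\boldsymbol v_A$ for $\boldsymbol v$ with its entries outside $A$ set to zero. Logarithms are natural. We put

$$
\gamma_t=\|\nabla F(\boldsymbol x^t)\|_\infty,\qquad G=\max_{|A|\le 2s}\|(\nabla F(\bar{\boldsymbol x}))_A\|.
$$

Thus $G$ is the quantity $\|\nabla_{k+s}F(\bar{\boldsymbol x})\|$ of Shen & Li (2017a), whose theorem takes $k=s$.

### 1.3. Roadmap

Section 2 lists the assumptions and three elementary lemmas. Section 3 states the theorems and relates them to earlier work. Section 4 contains all the proofs, and Section 5 concludes.

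## 2. Problem Setup and Preliminary Results

Throughout, $F$ is differentiable and there are constants $0<m\le M$ such that, whenever $\boldsymbol y-\boldsymbol x$ has at most $2s$ non-zero entries,

$$
\begin{aligned}
&(A1)\quad F(\boldsymbol y)\ge F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac m2\|\boldsymbol y-\boldsymbol x\|^2,\\
&(A2)\quad F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac M2\|\boldsymbol y-\boldsymbol x\|^2.
\end{aligned}
$$

These are restricted strong convexity and restricted smoothness, as assumed by Shen & Li (2017a). We also assume throughout that $0<\eta<1/M$, and we set

$$
\kappa=\frac Mm,\qquad c=\frac{1-\eta^2M^2}{2M}>0.
$$

By (A1), the minimizer in (HTP3) exists and is unique. For $t\ge1$, the gradient $\nabla F(\boldsymbol x^t)$ vanishes on $S^t$. We say that HTP *terminates early* if it stops before producing an iterate with support $S$.

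The first lemma measures the gain from a change of support. Descent for small step sizes goes back to Foucart (2011). Weighing inserted coordinates against deleted ones is familiar from replacement methods (Jain et al., 2011; Axiotis & Sviridenko, 2020).

**Lemma 1.** *If $t\ge1$ and $S^{t+1}\ne S^t$, then $F(\boldsymbol x^t)-F(\boldsymbol x^{t+1})\ge c\gamma_t^2$.*

The second limits what remains to be gained. It is a coordinatewise form of an inequality used for forward greedy selection (Shalev-Shwartz et al., 2010; Zhang, 2011).

**Lemma 2.** *If $t\ge1$ and $\boldsymbol y$ has at most $s$ non-zero entries, then*

$$
F(\boldsymbol x^t)-F(\boldsymbol y)\le H_{\boldsymbol y}(\gamma_t),\qquad\text{where}\quad H_{\boldsymbol y}(\tau)=\sum_{i\in\operatorname{supp}(\boldsymbol y)}\Big(\tau|y_i|-\frac m2y_i^2\Big)_+ .
$$

The third is the usual passage from function values to supports (compare Yuan et al., 2016; Axiotis & Sviridenko, 2020).

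**Lemma 3.** *Suppose that $\bar x_{\min}>2G/m$ and $t\ge1$. Then $\operatorname{supp}(\boldsymbol x^t)=S$ if and only if $F(\boldsymbol x^t)\le F(\bar{\boldsymbol x})$.*

## 3. Main Results

The count yields the following theorem.

**Theorem 4.** *Assume (A1), (A2), $0<\eta<1/M$ and $\bar x_{\min}>2G/m$. From any starting point, HTP stops after at most*

$$
2+\frac{2s}{cm}=2+\frac{4s\kappa}{1-\eta^2M^2}
$$

*iterations. Either it terminates early, or its output has support exactly $S$.*

Comparing constants gives the theorem of Shen and Li.

**Theorem 5** (Shen & Li, 2017a, Theorem 6). *Assume (A1), (A2) and $0<\eta<1/M$. Suppose that, for some $\lambda\in(0,1)$,*

$$
\bar x_{\min}\ge\frac{2\sqrt2+\sqrt\kappa}{m\lambda}\,G. \tag{1}
$$

*Define*

$$
\mu=1-\frac{2m\eta(1-\eta M)}{1+s},\qquad
t_{\max}=\left(\frac{3\log\kappa+2\log(2/(1-\lambda))}{\log(1/\mu)}+2\right)s .
$$

*Then, within $t_{\max}$ iterations, HTP either terminates early or recovers $S$.*

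**Iteration complexity.** Fix $\eta M$ and $\lambda$. Then $1-\mu$ has order $1/(s\kappa)$, so $t_{\max}$ has order $s^2\kappa\log(2\kappa)$. Shen & Li (2017a) summarize their bound as $\mathcal O(s\kappa\log\kappa)$, which treats $1-\mu$ as having order $1/\kappa$. Theorem 4 gives $\mathcal O(s\kappa)$, so that summary is established as well.

**Conditions.** The threshold $2G/m$ is smaller than the one in (1) by a factor of order $\sqrt\kappa$. As in the original theorem, $\kappa$ is unrestricted, the sparsity is not relaxed, and $\bar{\boldsymbol x}$ need not minimize anything.

**Comparison to prior work.** Table 1 places the result next to the two closest analyses of HTP. Both of them track which coordinates have been found at each time, which our proof never does.

*Table 1.* Iteration bounds for support recovery by HTP.

| Result | RIP-free | Iterations | Method |
|---|---|---|---|
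| Bouchot et al. (2016) | ✗ | $\mathcal O(s)$ | contraction, then induction over groups |
| Shen & Li (2017a) | ✓ | $t_{\max}$ | contraction, then induction over groups |
| Theorem 4 | ✓ | $\mathcal O(s\kappa)$ | one integral |

**Weakness.** Early termination cannot be excluded from either theorem. Take $F(\boldsymbol x)=\frac12\|\boldsymbol x-(1,0.2)\|^2$, $\bar{\boldsymbol x}=(1,0)$ and $\eta=0.1$. Condition (1) holds with $m=M=1$ and $\lambda=0.8$, yet HTP never leaves $\boldsymbol x^0=(0,0.2)$.

## 4. Proofs

### 4.1. The Lemmas

Write $\boldsymbol x=\boldsymbol x^t$ and $\boldsymbol g=\nabla F(\boldsymbol x^t)$. Recall that $\boldsymbol x$ vanishes off $S^t$ and $\boldsymbol g$ vanishes on $S^t$.

*Proof of Lemma 1.* The sets $A=S^{t+1}\setminus S^t$ and $B=S^t\setminus S^{t+1}$ are non-empty and of equal size. The vector $\boldsymbol b^{t+1}$ equals $\boldsymbol x$ on $S^t$ and $-\eta\boldsymbol g$ elsewhere. Step (HTP2) prefers the indices in $A$ to those in $B$ and to all other indices outside $S^t$. Hence

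$$
\|\boldsymbol x_B\|\le\eta\|\boldsymbol g_A\|\qquad\text{and}\qquad\|\boldsymbol g_A\|_\infty=\gamma_t. \tag{2}
$$

The vector $\boldsymbol x-\boldsymbol x_B-\boldsymbol g_A/M$ is supported in $S^{t+1}$, so (HTP3), (A2) and (2) give

$$
F(\boldsymbol x^{t+1})-F(\boldsymbol x)\le-\frac{\|\boldsymbol g_A\|^2}{2M}+\frac M2\|\boldsymbol x_B\|^2\le-c\|\boldsymbol g_A\|^2\le-c\gamma_t^2.\qquad\square
$$

*Proof of Lemma 2.* By (A1),

$$
F(\boldsymbol x)-F(\boldsymbol y)\le\langle\boldsymbol g,\boldsymbol x-\boldsymbol y\rangle-\frac m2\|\boldsymbol x-\boldsymbol y\|^2\le\sum_{i\notin S^t}\Big(\gamma_t|y_i|-\frac m2y_i^2\Big)\le H_{\boldsymbol y}(\gamma_t).\qquad\square
$$

*Proof of Lemma 3.* If $\operatorname{supp}(\boldsymbol x)=S$, then $S^t=S$, and (HTP3) gives $F(\boldsymbol x)\le F(\bar{\boldsymbol x})$. Otherwise $\boldsymbol x$ vanishes at some index of $S$, so $r=\|\boldsymbol x-\bar{\boldsymbol x}\|\ge\bar x_{\min}>2G/m$. Then (A1) gives $F(\boldsymbol x)-F(\bar{\boldsymbol x})\ge\frac m2r^2-Gr>0$. $\square$

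### 4.2. Proof of Theorem 4

Let $n\ge0$ be any integer such that $S^{t+1}\ne S^t$ for all $1\le t\le n$.

For these $t$ we have $F(\boldsymbol x^t)>F(\bar{\boldsymbol x})$. Otherwise Lemma 1 would give $F(\boldsymbol x^{t+1})\le F(\boldsymbol x^t)\le F(\bar{\boldsymbol x})$, and Lemma 3 would force $S^t=S=S^{t+1}$. It follows that $\operatorname{supp}(\boldsymbol x^t)\ne S$ by Lemma 3, and that $\gamma_t>0$ by Lemma 2, since $H_{\bar{\boldsymbol x}}(0)=0$.

Put $\boldsymbol y=\boldsymbol x^{n+1}$. We claim that for every $\tau>0$,

$$
\sum_{1\le t\le n:\ \gamma_t\le\tau}c\gamma_t^2\ \le\ H_{\boldsymbol y}(\tau). \tag{3}
$$

This is clear if the sum is empty. Otherwise let $u$ be its first index. By Lemmas 1 and 2, the sum is at most

$$
\sum_{t=u}^nc\gamma_t^2\le F(\boldsymbol x^u)-F(\boldsymbol y)\le H_{\boldsymbol y}(\gamma_u)\le H_{\boldsymbol y}(\tau).
$$

Now integrate (3) over $(0,\infty)$ against $d\tau/\tau^3$. For all $\gamma,a>0$,

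$$
\int_\gamma^\infty\gamma^2\,\frac{d\tau}{\tau^3}=\frac12,\qquad
\int_{ma/2}^\infty\Big(\tau a-\frac m2a^2\Big)\frac{d\tau}{\tau^3}=\frac2m-\frac1m=\frac1m .
$$

Each of the $n$ iterations therefore contributes $c/2$ on the left, and each of the at most $s$ non-zero entries of $\boldsymbol y$ contributes $1/m$ on the right. Thus

$$
n\le\frac{2s}{cm}. \tag{4}
$$

Take $n$ maximal. Then HTP stops at iteration $n+2$ with output $\boldsymbol x^{n+2}=\boldsymbol x^{n+1}$. None of $\boldsymbol x^1,\dots,\boldsymbol x^n$ has support $S$, so either the output has support $S$ or HTP has terminated early. $\square$

### 4.3. Proof of Theorem 5

Since $\bar x_{\min}>0$, condition (1) implies $\bar x_{\min}>2G/m$, and Theorem 4 applies. With $n$ maximal as above, it remains to check that $n+2\le t_{\max}$.

Let $q=m\eta(1-\eta M)$. Then $q\le1/4$, and $q\le cm$ because $\eta\le(1+\eta M)/(2M)$. Also $\mu=1-2q/(1+s)\ge3/4$. The inequality $v\le\sinh v$ at $v=\frac12\log(1/\mu)$ gives

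$$
\frac1{\log(1/\mu)}\ge\frac{\sqrt\mu}{1-\mu}=\frac1{1-\mu}-\frac1{1+\sqrt\mu}\ge\frac{1+s}{2q}-\frac23 .
$$

Since $\frac43\log2<1$, we obtain

$$
t_{\max}\ge\Big(\frac{2\log2}{\log(1/\mu)}+2\Big)s\ge s+\frac{s(s+1)\log2}{q}. \tag{5}
$$

If $s\ge2$, then $(s+1)\log2>2$, so $t_{\max}\ge2+2s/q\ge n+2$ by (4).

If $s=1$, then (5) and $q\le1/4$ give $t_{\max}\ge2+1/q$, so it suffices to show $n\le1/(cm)$. Assume $n\ge1$ and let $D=F(\boldsymbol 0)-F(\boldsymbol x^{n+1})$. For $1\le t\le n$, (2) says that $\|\boldsymbol x^t\|\le\eta\gamma_t$. By (A2) and Lemma 2,

$$
D=\big[F(\boldsymbol 0)-F(\boldsymbol x^t)\big]+\big[F(\boldsymbol x^t)-F(\boldsymbol x^{n+1})\big]\le\frac{M\eta^2\gamma_t^2}2+\frac{\gamma_t^2}{2m}\le\frac{\gamma_t^2}m .
$$

As $F(\boldsymbol x^1)\le F(\boldsymbol 0)$, Lemma 1 gives $D\ge\sum_{t=1}^nc\gamma_t^2\ge ncmD$. The middle sum is positive, so $D>0$ and $n\le1/(cm)$. $\square$

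## 5. Conclusion and Future Work

The support recovery theorem of Shen & Li (2017a) follows from three one-step estimates and the integral of inequality (3). The same argument gives the bound $\mathcal O(s\kappa)$ under a weaker condition on the signal. Like that theorem, it concerns exact solutions of (HTP3). We have not treated the separate extensions to approximate solutions (Shen & Li, 2017a, Theorems 7 and 8), and adapting the count to them is a natural next step. We also leave open whether the order $s\kappa$ is attained.
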